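# How rough can the observation function be? A counterexample for the HJB equation of the Kushner–Stratonovich filter, sharp among control-free models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wan and Xiong study the Hamilton–Jacobi–Bellman (HJB) equation of the Kushner–Stratonovich (K-S) filter with correlated noise and bounded Lipschitz coefficients. We ask how far the Lipschitz condition on the observation function can be relaxed when the signal coefficients remain bounded, Lipschitz and possibly degenerate. For every concave modulus $\omega$ with $\int_0^1 r^{-1/3}\omega(r)^{-2/3}\,dr<\infty$, we construct a control-free model in $\mathbb R^4$ whose observation function has modulus $\omega$ and whose HJB equation has no bounded $\mathcal W_1$-continuous viscosity solution. In this model, comparison for semicontinuous solutions fails, and so does uniqueness in law for the K-S equation. If the integral diverges, none of these failures occurs in any control-free model with a bounded observation function of modulus $\omega$ and a bounded $\mathcal W_1$-Lipschitz cost. For the moduli $r\log^p(1/r)$, the critical exponent in this class is therefore $3/2$, whereas Osgood's is $1$. We also show that, in a control-free model with any nonconstant bounded Lipschitz observation function, a generic cost admits no bounded $\mathcal W_1$-Lipschitz solution.

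## 1. Introduction

### 1.1. Main result

This paper concerns the limits of the viscosity theory for
$$u(\mu)-\inf_{\gamma\in\Gamma}\{L(\mu,\gamma)+\mathscr A^\gamma u(\mu)\}=0\quad\text{in }\mathcal P_2(\mathbb R^d),\tag{1.1}$$
where $\mathscr A^\gamma$ generates the filter of the state-observation pair
$$dX_t=b(X_t,\gamma)\,dt+\sigma^1(X_t,\gamma)\,dW^1_t+\sigma^2(X_t)\,dW^2_t,\qquad dY_t=h(X_t)\,dt+dW^2_t.\tag{1.2}$$
Wan and Xiong [21] state a comparison theorem for bounded $\mathcal W_1$-Lipschitz sub- and supersolutions when $b,\sigma^1,\sigma^2,h$ are bounded and Lipschitz. Their setting combines a nonzero $h$, a state-dependent $\sigma^2$, and no ellipticity. We show that this combination imposes a precise regularity requirement on $h$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Let $C_b^\omega$ consist of the bounded functions $h$ with $|h(x)-h(y)|\le C\omega(|x-y|)$ for some $C$. Set
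$$\mathcal J(\omega):=\int_0^1\frac{dr}{r^{1/3}\,\omega(r)^{2/3}}.$$
We call a model *control-free* if its data do not depend on $\gamma$. Viscosity solutions are understood as in Definition 3.1. In particular, they are bounded, and continuity and semicontinuity refer to $\mathcal W_1$.

**Theorem 1.1 (Counterexample).** *Let $\mathcal J(\omega)<\infty$. There is a control-free model with a four-dimensional state and a two-dimensional observation, in which $b$ is constant, $\sigma^1=0$, $\sigma^2$ is bounded and Lipschitz, $h\in C_b^\omega$, and $L$ is bounded and $\mathcal W_1$-Lipschitz, such that:*

*(i) equation (1.1) has no bounded continuous viscosity solution;*

*(ii) there are an upper semicontinuous subsolution $u^+$ and a lower semicontinuous supersolution $u^-$ with $u^+(\delta_0)>u^-(\delta_0)$;*

*(iii) the K-S equation has weak solutions from $\delta_0$ with different laws.*

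**Theorem 1.2 (Sharpness).** *Let $\mathcal J(\omega)=\infty$. Consider any control-free model with $b,\sigma^1,\sigma^2$ bounded and Lipschitz, $h\in C_b^\omega$, and $L$ bounded and $\mathcal W_1$-Lipschitz. Then uniqueness in law holds for the K-S equation. Every subsolution of (1.1) lies below every supersolution, and there is exactly one bounded continuous viscosity solution.*

If $\omega(r)\asymp r\log^p(1/r)$ near zero, then $\mathcal J(\omega)<\infty$ exactly when $p>3/2$. Thus an observation function that is Hölder continuous of every order below one can destroy well-posedness, although Osgood's condition is not necessary for it.

These theorems concern continuous solutions rather than Lipschitz ones. The following result explains why.

**Theorem 1.3 (The Lipschitz class).** *Fix control-free, bounded, Lipschitz coefficients with $h$ nonconstant. For every $L$ in a dense $G_\delta$ subset of the Banach space of bounded $\mathcal W_1$-Lipschitz costs, the solution given by Theorem 1.2 is not globally $\mathcal W_1$-Hölder continuous of any order. For such $L$, the uniqueness class of [21] contains no solution.*

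Theorems 1.1 and 1.3 limit any general theory of (1.1), since control-free models are special cases. Theorem 1.2 is proved only without control.

### 1.2. Previous results

Bandini, Cosso, Fuhrman and Pham [4] treat partially observed control in the Wasserstein space with $h=0$. Bayraktar, Ekren, He and Zhang [6] prove comparison for semicontinuous solutions on $\mathcal P_2(\mathbb R)$ with smooth state- and law-dependent common noise, and they also discuss Zakai-type equations. When $\sigma^1$ is nondegenerate, much less is needed of $h$: see Lucic and Heunis [18] for the K-S equation, and Martini [19] for its control-free parabolic Kolmogorov equation on measures over a compact set. Table 1 places our results among the closest ones.

**Table 1.** Results with a nonzero observation function.

| Reference | Control | Degenerate $\sigma^1$ | Bounded $h$ | Solution class | Comparison |
|---|---|---|---|---|---|
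| Martini [19] | No | No | Borel | Semicontinuous | Yes |
| Wan–Xiong [21] | Yes | Yes | Lipschitz | Lipschitz | Yes |
| Theorem 1.2 | No | Yes | $\mathcal J(\omega)=\infty$ | Semicontinuous | Yes |
| Theorem 1.1 | No | Yes | $\mathcal J(\omega)<\infty$ | Semicontinuous | Can fail |

Our results rest on a question of pathwise uniqueness for equations whose drift can be removed by Girsanov's theorem. Tsirelson's example [20] is the classical negative result. For degenerate equations with a hypoelliptic structure, Hölder drifts are allowed by [8, 22]. We assume no such structure, and to our knowledge the criterion $\mathcal J(\omega)=\infty$ is new for stochastic differential equations as well.

The closest constructions are those of Hess-Childs and Rowan [13] and of Liss, Luan and Tan [17]. The former use random alternating shears to separate two solutions driven by the same additive noise. The latter use alternating shears to reach the Osgood threshold in passive scalar transport. We also use alternating shears; the new feature is that a Brownian coordinate switches them through a Lipschitz diffusion matrix.

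The link between failure of pathwise uniqueness and the splitting of point masses goes back to Le Jan and Raimond [16]. The weak solutions in Theorem 1.1(iii) need not be adapted to the observation, so they do not conflict with uniqueness theorems of Kurtz–Ocone type [14].

### 1.3. Comments on the proof

Under the reference probability, $(W^1,Y)$ is a Wiener process and the signal solves the *particle equation*
$$dX_t=b(X_t)\,dt+\sigma^1(X_t)\,dW^1_t+\sigma^2(X_t)\big(dY_t-h(X_t)\,dt\big).\tag{1.3}$$

The exponent $3/2$ has the following heuristic explanation. During a time $\tau$, two particles at distance $\varepsilon$ acquire a relative displacement of order $\tau\omega(\varepsilon)$. This displacement lies in the range of the diffusion matrix, where the noise averages out its further effect. But the matrix changes by $\sqrt\tau$ during the same time, so a fraction $\sqrt\tau$ of the displacement escapes the averaging. The distance doubles when $\tau^{3/2}\omega(\varepsilon)\approx\varepsilon$. Summing these doubling times over dyadic $\varepsilon$ gives $\mathcal J(\omega)$.

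Section 2 fixes the model and lists the results we quote. Section 3 reduces the viscosity problem to (1.3), by adapting known methods. Sections 4, 5 and 6 prove Theorems 1.1, 1.2 and 1.3, respectively. No result of [21] is used.

## 2. The control-free problem and the K-S equation

Write $\mathcal P$, $\mathcal P_1$, $\mathcal P_2$ for the usual spaces of probability measures on $\mathbb R^d$, and put $M(\mu):=\int|x|^2\,d\mu$. The sublevel sets of $M$ are $\mathcal W_1$-compact.

For a modulus $\omega$, define
$$g(r):=\omega(r)/r,\qquad \tau(r):=g(r)^{-2/3}.$$
By concavity, $g$ is nonincreasing. Moreover, $r\le\tau(r)\le1$ on $(0,1]$, and
$$\omega(r)\le g(\varepsilon)(\varepsilon+r)\quad(r\ge0,\ \varepsilon>0),\qquad \mathcal J(\omega)=\int_0^1\tau(r)\,\frac{dr}{r}.\tag{2.1}$$
For any $a>1$, therefore, $\mathcal J(\omega)$ is finite if and only if $\sum_n\tau(a^{-n})$ is finite.

The next assumption is in force throughout.

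**Hypothesis 2.1.** The model is control-free. The functions $b,\sigma^1,\sigma^2$ are bounded and Lipschitz, $h:\mathbb R^d\to\mathbb R^q$ is bounded and continuous, and $L:\mathcal P_1\to\mathbb R$ is bounded and $\mathcal W_1$-Lipschitz.

Let $\mathscr L$ be the generator of the signal in (1.2), and set
$$\mathscr M\phi:=\sigma^{2,\top}\nabla\phi,\qquad \mathscr S(\mu,\phi):=\mu(h\phi+\mathscr M\phi)-\mu(h)\mu(\phi).$$
A *weak solution* of the K-S equation from $\mu$ consists of a progressively measurable $\mathcal P$-valued process $\pi$ and a Wiener process $\beta$ on some filtered space. They must satisfy, almost surely for each $t$ and each $\phi\in C_c^\infty$,
$$\pi_t(\phi)=\mu(\phi)+\int_0^t\pi_r(\mathscr L\phi)\,dr+\int_0^t\mathscr S(\pi_r,\phi)\cdot d\beta_r.\tag{2.2}$$

Let $\mathcal C$ be the algebra of functions $\psi(\mu)=\Upsilon(\mu(\phi^1),\dots,\mu(\phi^n))$, with $\Upsilon\in C_b^\infty$ and $\phi^i\in C_c^\infty$. On this algebra,
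$$\mathscr A\psi(\mu)=\sum_i\partial_i\Upsilon\;\mu(\mathscr L\phi^i)+\frac12\sum_{i,j}\partial_{ij}^2\Upsilon\;\mathscr S(\mu,\phi^i)\cdot\mathscr S(\mu,\phi^j).$$
Both $\psi$ and $\mathscr A\psi$ are bounded and weakly continuous. The graph of $\mathscr A$ is separable in the uniform norm. We also have $\mathscr AM(\mu)=\mu(\mathscr L|x|^2)\le\frac12M(\mu)+C_0$ for a constant $C_0$.

Besides standard stochastic calculus, we use four published results.

**(F1) Filtering equations** [3, Chapter 3]. The filter of (1.2), with $X_0\sim\mu$, has a continuous version and is a weak solution of (2.2). Put
$$Z_t=\exp\Big(\int_0^th(X_r)\cdot dY_r-\frac12\int_0^t|h(X_r)|^2\,dr\Big)$$
and $d\mathbb Q=Z_T^{-1}d\mathbb P$. For $t\le T$, the filter is the normalization of $\rho_t^\mu(\phi)=\mathbb E^{\mathbb Q}[Z_t\phi(X_t)\mid\mathcal F_t^Y]$. This functional of the $\mathbb Q$-Wiener process $Y$ solves the Zakai equation
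$$\rho_t(\phi)=\mu(\phi)+\int_0^t\rho_r(\mathscr L\phi)\,dr+\int_0^t\rho_r(h\phi+\mathscr M\phi)\cdot dY_r.\tag{2.3}$$

**(F2) Superposition** [11, Theorem 2.6]. Consider a diffusion operator on $\mathbb R^n$ with bounded coefficients. Every weakly continuous probability-valued solution of its forward equation is the marginal flow of a solution of its martingale problem. Hence well-posedness of the martingale problem implies uniqueness for the forward equation.

**(F3) Occupation measures** [7, Section 2]. Let $E$ be Polish. Let $A$ be a linear map from a point-separating subalgebra of $C_b(E)$ containing the constants into $C_b(E)$, with $A1=0$ and with separable graph. Assume that its martingale problem has a càdlàg solution from every point. Suppose that $e\in E$ and a probability measure $m$ satisfy $\int(f-Af)\,dm=f(e)$ for all $f$ in the domain. Then $m=\int_0^\infty \exp(-t)\operatorname{Law}(\xi_t)\,dt$ for a progressively measurable solution $\xi$ of the martingale problem from $e$.

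**(F4) Minimax** [2, Section 6.2]. Let $F(m,\psi)$ be real-valued and affine in each variable on a product of convex sets, the first lying in a Hausdorff topological vector space. If each $F(\cdot,\psi)$ has compact superlevel sets, then $\inf_\psi\sup_mF=\sup_m\inf_\psi F$.

Define
$$\mathcal K(\mu):=\Big\{m\in\mathcal P(\mathcal P):\ \int(\psi-\mathscr A\psi)\,dm=\psi(\mu)\ \text{ for all }\psi\in\mathcal C\Big\}.$$

**Lemma 2.2.** *Every weak solution from $\mu$ satisfies $\mathbb E\pi_t=\operatorname{Law}(X_t)$, where $X$ is the signal with initial law $\mu$. The set $\mathcal K(\mu)$ is nonempty and consists exactly of the measures $\int_0^\infty e^{-t}\operatorname{Law}(\pi_t)\,dt$ given by these solutions.*

*Proof.* For the first claim, take expectations in (2.2) and use (F2). Weak solutions exist by (F1), and their occupation measures belong to $\mathcal K(\mu)$ by Itô's formula.

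Conversely, by (F3), each element of $\mathcal K(\mu)$ comes from a solution $\pi$ of the martingale problem for $\mathscr A$. Testing with powers of $\nu\mapsto\nu(\phi)$ gives $\mathbb E|\pi_t(\phi)-\pi_s(\phi)|^4\le C_\phi|t-s|^2$. Hence the martingales $\pi_t(\phi)-\int_0^t\pi_r(\mathscr L\phi)\,dr$ have continuous versions. Testing with products shows that their brackets are $\int\mathscr S(\pi_r,\phi)\cdot\mathscr S(\pi_r,\phi')\,dr$. Apply the martingale representation theorem [10, Theorem 8.2] to a suitably rescaled countable dense family of $\phi$. This gives (2.2) on an extension of the probability space. ∎

## 3. Viscosity solutions and the particle equation

**Definition 3.1.** A bounded $\mathcal W_1$-upper semicontinuous function $u$ on $\mathcal P_2$ is a *subsolution* if
$$u(\mu)\le L(\mu)+\mathscr A\psi(\mu)$$
whenever $\psi\in\mathcal C+\mathbb RM$ and $u-\psi$ has a global maximum at $\mu$. A *supersolution* is defined with lower semicontinuity, minima, and the opposite inequality. A *solution* is both, and is therefore continuous.

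All these test functions are admissible in [21]. Consequently, our nonexistence and comparison statements also hold for the definition used there. When we assert that a function is a sub- or supersolution, we mean Definition 3.1.

For $\mu\in\mathcal P_2$, Lemma 2.2 shows that every $m\in\mathcal K(\mu)$ is carried by $\mathcal P_2$. Set
$$u^+(\mu):=\sup_{m\in\mathcal K(\mu)}\int L\,dm,\qquad u^-(\mu):=\inf_{m\in\mathcal K(\mu)}\int L\,dm.$$
These extremal functions appear in Costantini and Kurtz [9]. The last step below follows the duality method of Fleming and Vermes [12].

**Proposition 3.2.** *The function $u^+$ is the largest subsolution, and $u^-$ is the smallest supersolution.*

*Proof.* By changing the sign of $L$, it suffices to consider $u^+$.

**Step 1.** (Semicontinuity). Let $\mu_k\to\mu$ in $\mathcal W_1$, and let $m_k\in\mathcal K(\mu_k)$. Lemma 2.2 and the bound $\mathbb E|X_t-X_0|^2\le C(t+t^2)$ show that the barycenters of the $m_k$ have uniformly integrable first moments. Thus $\sup_k\int\nu(\vartheta)\,m_k(d\nu)<\infty$ for some continuous superlinear $\vartheta\ge0$.

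The sets $\{\nu:\nu(\vartheta)\le R\}$ are $\mathcal W_1$-compact, so $(m_k)$ is tight on $(\mathcal P_1,\mathcal W_1)$. Its limit points belong to $\mathcal K(\mu)$. It follows that $u^+$ is upper semicontinuous and that the supremum defining it is attained.

**Step 2.** (Subsolution property). Suppose that $u^+-\psi$ has a maximum at $\mu$, which we may take to be zero. Let $\pi$ attain $u^+(\mu)$. By Itô's formula and separability of the graph, the random measure
$$\mathbb E\Big[\int_0^\infty e^{-r}\delta_{\pi_{t+r}}\,dr\ \Big|\ \mathcal F_t\Big]$$
belongs to $\mathcal K(\pi_t)$ almost surely. Its integral against $L$ is therefore at most $u^+(\pi_t)\le\psi(\pi_t)$. Hence
$$\psi(\mu)\le\mathbb E\Big[\int_0^te^{-r}L(\pi_r)\,dr+e^{-t}\psi(\pi_t)\Big]
=\psi(\mu)+\int_0^te^{-r}\,\mathbb E(L+\mathscr A\psi-\psi)(\pi_r)\,dr.$$
For the multiple of $M$ in $\psi$, the equality and the continuity of the integrand in $r$ follow from Lemma 2.2. As $r\to0$, $\pi_r$ converges to $\mu$ weakly in probability. By the tightness argument of Step 1, it also converges in $\mathcal W_1$ in probability. Divide by $t$ and let $t\to0$.

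**Step 3.** (Maximality). Let $u$ be a subsolution, and fix $\mu\in\mathcal P_2$ and $\varepsilon>0$. For $\psi\in\mathcal C$, the function $u-\psi-\varepsilon M$ attains its maximum, because its superlevel sets are $\mathcal W_1$-compact. The subsolution inequality at a maximum point gives
$$u(\mu)-\varepsilon\big(M(\mu)+C_0\big)\le\sup_mF(m,\psi),$$
where
$$F(m,\psi):=\psi(\mu)+\int\Big(L+\mathscr A\psi-\psi-\frac\varepsilon2M\Big)\,dm.$$
Here $m$ ranges over the probability measures on $(\mathcal P_1,\mathcal W_1)$ with $\int M\,dm<\infty$.

The superlevel sets of $F(\cdot,\psi)$ are weakly compact. Moreover, $\inf_\psi F(m,\psi)=-\infty$ unless $m\in\mathcal K(\mu)$. By (F4), $\inf_\psi\sup_mF\le u^+(\mu)$. Letting $\varepsilon\to0$ gives $u(\mu)\le u^+(\mu)$. ∎

The next proof uses the second-moment method of [18], with pathwise uniqueness replacing ellipticity.

**Proposition 3.3.** *Suppose that pathwise uniqueness holds for (1.3). Then every weak solution of (2.2) has the finite-dimensional distributions of the filter, and*
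$$u^+(\mu)=u^-(\mu)=\int_0^\infty e^{-t}\,\mathbb E^{\mathbb Q}\Big[\rho_t^\mu(1)\,L\Big(\frac{\rho_t^\mu}{\rho_t^\mu(1)}\Big)\Big]\,dt.\tag{3.1}$$
*If $\mu=\sum_ip_i\delta_{x_i}$ is finitely supported, then*
$$\rho_t^\mu(\phi)=\sum_ip_i\,\mathbb E^{\mathbb Q}\big[Z_t^{x_i}\phi(X_t^{x_i})\mid\mathcal F^Y_t\big],\tag{3.2}$$
*where $X^x$ is the strong solution of (1.3) from $x$, and $Z^x$ is its likelihood as in (F1).*

*Proof.* Equation (1.3) has weak solutions by Girsanov's theorem, and hence strong solutions by the Yamada–Watanabe theorem. Since $X_0$ is independent of $(W^1,Y)$ under $\mathbb Q$, (F1) gives (3.2).

Let $(\pi,\beta)$ be a weak solution on $[0,T]$. Put
$$Y_t=\beta_t+\int_0^t\pi_r(h)\,dr,\qquad \Lambda_t=\exp\Big(\int_0^t\pi_r(h)\cdot dY_r-\frac12\int_0^t|\pi_r(h)|^2\,dr\Big).$$
Under $d\mathbb Q=\Lambda_T^{-1}d\mathbb P$, the process $Y$ is a Wiener process and $\rho=\Lambda\pi$ solves (2.3). So does the functional $\rho^\mu$ evaluated at this $Y$. Both total masses are bounded in $L^2(\mathbb Q)$.

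For any $\rho^1,\rho^2\in\{\rho,\rho^\mu\}$, set $\nu_t=\mathbb E^{\mathbb Q}[\rho_t^1\otimes\rho_t^2]$. The product rule yields
$$\nu_t(f)=(\mu\otimes\mu)(f)+\int_0^t\nu_r(\mathscr Gf+cf)\,dr,\qquad c(x,x'):=h(x)\cdot h(x').$$
This holds first for tensor products, and then for all $f\in C_b^2(\mathbb R^{2d})$ by approximation. The operator $\mathscr G$ generates two solutions $X,X'$ of (1.3) with independent copies of $W^1$ and the common input
$$dY=dB+\big(h(X)+h(X')\big)\,dt,$$
where $B$ is a further independent Wiener process. Girsanov's theorem and pathwise uniqueness show that the martingale problem for $\mathscr G$ is well posed. Let $S_t$ be its semigroup.

Take $\kappa\ge\sup|c|$ and put $\tilde\nu_t=e^{-\kappa t}\nu_t$. The left side of
$$\tilde\nu_t+\int_0^tS^*_{t-r}\big[(\kappa-c)\tilde\nu_r\big]\,dr=S_t^*(\mu\otimes\mu)$$
is a probability-valued solution of the forward equation for $\mathscr G$, so the equality follows from (F2). By Gronwall's inequality in total variation, this equation determines $\tilde\nu$.

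Thus $\nu_t$ does not depend on the choice of $\rho^1,\rho^2$. Expanding the square gives $\mathbb E^{\mathbb Q}|\rho_t(\phi)-\rho_t^\mu(\phi)|^2=0$ for every bounded $\phi$. Consequently $\pi_t=\rho_t^\mu/\rho_t^\mu(1)$ and $d\mathbb P=\rho_T^\mu(1)\,d\mathbb Q$, which proves the remaining claims. ∎

**Remark 3.4.** If $\sigma^2=0$, then (1.3) has Lipschitz coefficients. The conclusions of Theorem 1.2 then hold for every bounded continuous $h$. The obstruction in Theorem 1.1 therefore requires correlated noise.

## 4. The counterexample

We begin with an elementary estimate.

**Lemma 4.1.** *Let $\zeta$ be uniform on $[-1,1]$, let $0<\alpha<1$, and let $(y,a)\in\mathbb R^2\setminus\{0\}$. Then*
$$\mathbb E|y-a\zeta|^{-\alpha}\le(1-\alpha)^{-1}\max(|y|,|a|)^{-\alpha}.$$

*Proof.* It suffices to show that $\mathbb P\big(|y-a\zeta|\le t\max(|y|,|a|)\big)\le t$ for $0<t<1$. By symmetry, take $y,a\ge0$. If $a\ge y$, the event confines $\zeta$ to an interval of length $2t$. If $a<y$, it forces $\zeta\ge1-t$. ∎

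*Proof of Theorem 1.1.*

**Step 1.** (The signal). Write $x=(s,z,y_1,y_2)$, and take
$$b=\begin{pmatrix}1\\0\\0\\0\end{pmatrix},\qquad \sigma^1=0,\qquad \sigma^2=\begin{pmatrix}0&0\\1&0\\0&\chi_1(s,z)\\0&\chi_2(s,z)\end{pmatrix},\qquad h=\begin{pmatrix}0\\ \mathsf h\end{pmatrix}.$$
The particle equation becomes
$$ds=dt,\qquad dz=dY^1,\qquad dy_i=\chi_i(s,z)\big(dY^2-\mathsf h(x)\,dt\big),\quad i=1,2.\tag{4.1}$$

Let $G\ge1$ be an absolute constant, to be fixed in Step 4. Put
$$\ell_n=2^{-n},\qquad \tau_j=G\,\tau(2^{-2^j})\qquad(n,j\ge0).$$
Since $\mathcal J(\omega)<\infty$, Cauchy's condensation test gives $\sum_j2^j\tau_j<\infty$. In particular, $\sum_j\sqrt{\tau_j}<\infty$. We can therefore define
$$s_j:=\sum_{k\ge j}\big(2^k\tau_k+2\sqrt{\tau_k}\big),$$
and $s_j\downarrow0$.

Let $f_1=\max(\sin,0)$ and $f_2=\max(-\sin,0)$, so that $f_1f_2=0$. For $s\in[s_{j+1},s_j]$, set
$$\chi_i(s,z):=\min\{s-s_{j+1},\ s_j-s,\ \sqrt{\tau_j}\}\;f_i(z/\sqrt{\tau_j}).$$
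Set $\chi_i=0$ for $s\notin(0,s_0)$. These functions are bounded and $1$-Lipschitz in each variable.

**Step 2.** (The observation function). Divide $[s_{j+1}+\sqrt{\tau_j},\,s_j-\sqrt{\tau_j}]$ into the $2^j$ intervals
$$I_n=[r_n,r_n+\tau_j],\qquad 2^j\le n<2^{j+1},$$
numbered from right to left. From now on, $j$ denotes the index associated with $n$ in this way. We have
$$\ell_n\le\min(\tau_j,\sqrt{\tau_j}),\qquad g(\ell_n)\,\tau_j^{3/2}\ge G^{3/2}.\tag{4.2}$$

Let $\eta(t)=\max\{0,\min(t-\frac12,1-t)\}$. This function is supported in $[\frac12,1]$ and has integral $\frac1{16}$. Given parameters $(i_n,\zeta_n,\theta_n)\in\{1,2\}\times[-1,1]\times[0,2\pi]$, define
$$\mathsf h_n(x):=\zeta_n\,\omega(\ell_n)\,\eta\Big(\frac{s-r_n}{\tau_j}\Big)f_{i_n}\Big(\frac z{\sqrt{\tau_j}}\Big)\sin\Big(\frac{y_{3-i_n}}{\ell_n}+\theta_n\Big),\qquad \mathsf h:=\sum_{n\ge1}\mathsf h_n.$$
By (4.2) and the monotonicity of $\omega$ and $g$,
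$$|\mathsf h_n(x)-\mathsf h_n(x')|\le3\min\{\omega(\ell_n),\,g(\ell_n)|x-x'|\}\le3\,\omega(|x-x'|).$$
At each point, at most one summand is nonzero. Hence $h\in C_b^\omega$ for every choice of the parameters. On $\{s\ge r_N\}$, the function $\mathsf h$ agrees with the Lipschitz function $\sum_{n\le N}\mathsf h_n$.

**Step 3.** (One amplification step). Choose all the parameters independently and uniformly, and independently of the Wiener process $Y$. Fix $N$. Let $X,X'$ solve (4.1) with the same $Y$, starting from
$$x_N=(r_N,0,0,0),\qquad x_N'=(r_N,0,\ell_N,0).$$
Their $s$- and $z$-coordinates agree at all times. The difference $D=y-y'\in\mathbb R^2$ changes only while $s$ crosses $I_N,I_{N-1},\dots,I_1$. Let $D^n$ be its value when $s=r_n$, and let $D^0$ be its final value.

Consider the crossing of $I_n$. Write $i=i_n$ and $k=3-i$, and parametrize the crossing by $s=r_n+\tau_jt$, $0\le t\le1$. In this time scale, $\hat z_t:=z/\sqrt{\tau_j}$ is a standard Brownian motion.

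Since $\chi_k\mathsf h_n=0$, we have $dy_k=dy_k'=\chi_k\,dY^2$. Thus $D_k$ stays constant, and the path of $\bar y:=(y_k+y_k')/2$ during the crossing does not depend on $(\zeta_n,\theta_n)$. The formula for a difference of sines gives
$$D_k^{n-1}=D_k^n,\qquad D_i^{n-1}=D_i^n-\zeta_na_n,\tag{4.3}$$
where
$$a_n=2\,\omega(\ell_n)\,\tau_j^{3/2}\sin\Big(\frac{D_k^n}{2\ell_n}\Big)\int_0^1\eta(t)f_i(\hat z_t)^2\cos\Big(\frac{\bar y_t}{\ell_n}+\theta_n\Big)\,dt.$$
In particular, $a_n$ does not depend on $\zeta_n$.

Let $\mathcal H_n$ be generated by the parameters of index greater than $n$ and by $Y$ up to the start of the crossing. Let $E_n$ be the event that
$$|D_k^n|=|D^n|_\infty,\qquad \min_{1/2\le t\le1}f_i(\hat z_t)\ge\tfrac12,\qquad \big|\cos(\bar y_{1/2}/\ell_n+\theta_n)\big|\ge\tfrac12.$$
Reveal $i_n$, then the increments of $Y$, and then $\theta_n$. The three conditions hold with conditional probabilities at least $\frac12$, $p_0$ and $\frac23$, respectively. Here $p_0$ is the infimum, over starting points, of the probability that a Brownian motion stays in $\{\sin\ge\frac12\}$ during $[\frac12,1]$. It is positive by periodicity. Hence
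$$\mathbb P(E_n\mid\mathcal H_n)\ge p:=p_0/3.$$

On $E_n$, the coefficient $\chi_k$ vanishes for $\frac12\le t\le1$. So $\bar y$ is constant on the support of $\eta$, and the integral in $a_n$ has absolute value at least $1/128$. Using (4.2) and the bound $2|\sin(r/2)|\ge|r|/2$ for $|r|\le1$, we obtain
$$|a_n|\ge\frac{G^{3/2}}{256}\,|D^n|_\infty\qquad\text{on }E_n\cap\{|D^n|_\infty\le\ell_n\}.\tag{4.4}$$

**Step 4.** (Iteration). As in the theory of two-point motions [5], we estimate a negative moment of the distance. First choose $\alpha\in(0,1)$, and then $G$, so that
$$\kappa:=\frac{2^\alpha}{1-\alpha}\Big(1-\frac p2\Big)<1,\qquad \big(256\,G^{-3/2}\big)^\alpha\le\frac12.$$
Set $F_n=(\ell_n/|D^n|_\infty)^\alpha$, so that $F_N=1$. Averaging over $\zeta_n$ alone, (4.3) and Lemma 4.1 give
$$\mathbb E_{\zeta_n}F_{n-1}\le\frac{2^\alpha}{1-\alpha}\Big(\frac{\ell_n}{\max(|D^n|_\infty,|a_n|)}\Big)^\alpha.$$
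If $F_n\ge1$, then (4.4) yields $\mathbb E[F_{n-1}\mid\mathcal H_n]\le\kappa F_n$. If $F_n<1$, this conditional expectation is at most $2^\alpha/(1-\alpha)\le2$. Thus $\mathbb EF_{n-1}\le\kappa\,\mathbb EF_n+2$, and
$$\mathbb E|D^0|_\infty^{-\alpha}\le\frac2{1-\kappa}\qquad\text{for every }N.$$
By Fubini's theorem and Fatou's lemma, we can fix deterministic parameters and an infinite set $\mathcal N$ of integers such that
$$\sup_{N\in\mathcal N}\mathbb E^{\mathbb Q}|D^0|_\infty^{-\alpha}<\infty,\tag{4.5}$$
where only $Y$ is now random. This fixes $h$.

**Step 5.** (Failure of well-posedness). Take
$$L(\mu)=\iint\min(|x-x'|,1)\,\mu(dx)\,\mu(dx'),\qquad \mu_N=\tfrac12(\delta_{x_N}+\delta_{x_N'}).$$
The cost is bounded and $2$-Lipschitz for $\mathcal W_1$.

By Lemma 2.2, every weak solution from $\delta_{x_N}$ or $\mu_N$ is carried by $\{s\ge r_N\}$. It therefore solves the K-S equation with the Lipschitz observation function $(0,\sum_{n\le N}\mathsf h_n)$, to which Proposition 3.3 applies. Since $\sigma^1=0$, the conditional expectations in (3.2) can be dropped. We obtain $u^\pm(\delta_{x_N})=0$ and
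$$u^\pm(\mu_N)=\int_0^\infty e^{-t}\,\mathbb E^{\mathbb Q}\Big[\frac{Z_tZ_t'}{Z_t+Z_t'}\,\min(|X_t-X_t'|,1)\Big]\,dt,$$
where $Z,Z'$ are the likelihoods of $X,X'$.

For $s_0\le t\le s_0+1$, we have $|X_t-X_t'|=|D^0|$. On this interval, $\log Z_t$ and $\log Z_t'$ are bounded in $L^1$ uniformly in $N$, because $h$ is bounded. Together with (4.5) and Markov's inequality, this gives a constant $c_0>0$ such that
$$u^\pm(\mu_N)\ge c_0\qquad(N\in\mathcal N).$$

Both $\delta_{x_N}$ and $\mu_N$ converge to $\delta_0$ in $\mathcal W_1$. By semicontinuity,
$$u^+(\delta_0)\ge c_0>0\ge u^-(\delta_0).$$
Proposition 3.2 now gives (ii), and Lemma 2.2 gives (iii).

Finally, a continuous solution $u$ would satisfy $u^-\le u\le u^+$. Then $u(\delta_{x_N})=0$ and $u(\mu_N)\ge c_0$ for $N\in\mathcal N$, contradicting continuity at $\delta_0$. This proves (i). ∎

## 5. Comparison theorem up to the threshold

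Let $B$ be a finite-dimensional Wiener process, and consider
$$dX_t=b(X_t)\,dt+\Sigma(X_t)\big(dB_t+H(X_t)\,dt\big),\tag{5.1}$$
where $b,\Sigma$ are bounded and Lipschitz and $H\in C_b^\omega$. Equation (1.3) has this form, with $\Sigma=(\sigma^1,\sigma^2)$ and $H=(0,-h)$.

Girsanov's theorem gives weak existence and uniqueness in law. Thus every solution is Markov in its underlying filtration, with a common semigroup $P_t$. In this section, $C$ denotes constants depending only on $b,\Sigma,H$ and $\omega$. By (2.1),
$$|H(x)-H(x')|\le Cg(\varepsilon)(\varepsilon+|x-x'|)\qquad(\varepsilon>0).\tag{5.2}$$

The first lemma expresses smoothing in the directions of the noise. Its proof uses coupling by change of measure, as in [1].

**Lemma 5.1.** *If $0<t,\varepsilon\le1$ and $x-x'=\Sigma(x)v+w$, then*
$$|P_tH(x)-P_tH(x')|\le C\Big[\frac{|v|}{\sqrt t}+g(\varepsilon)\big(\varepsilon+|w|+\sqrt t\,|v|\big)\Big].$$

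*Proof.* Since $H$ is bounded, we may assume $|v|\le\sqrt t$. Let $X$ solve (5.1) from $x$. Let $\tilde X$ solve the Lipschitz equation
$$d\tilde X_r=b(\tilde X_r)\,dr+\Sigma(\tilde X_r)\big(dB_r+H(X_r)\,dr+t^{-1}v\,dr\big),\qquad\tilde X_0=x'.$$
Put $\Delta=X-\tilde X$. Gronwall's inequality gives $\|\Delta_r\|_{L^2}\le C(|v|+|w|)$ for $r\le t$. In particular, $\|\tilde X_r-x\|_{L^2}\le C(\sqrt t+|w|)$. Also,
$$\begin{aligned}\Delta_t={}&w+\frac1t\int_0^t\big(\Sigma(x)-\Sigma(\tilde X_r)\big)v\,dr+\int_0^t\big(b(X_r)-b(\tilde X_r)\big)\,dr\\&+\int_0^t\big(\Sigma(X_r)-\Sigma(\tilde X_r)\big)\big(dB_r+H(X_r)\,dr\big).\end{aligned}$$
Hence $\mathbb E|\Delta_t|\le C(|w|+\sqrt t\,|v|)$.

Set $\theta_r=H(X_r)-H(\tilde X_r)+v/t$. Under the measure $\tilde{\mathbb P}$ that makes $B+\int\theta_r\,dr$ a Wiener process on $[0,t]$, the process $\tilde X$ solves (5.1) from $x'$. By Pinsker's inequality and (5.2),
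$$\|\mathbb P-\tilde{\mathbb P}\|_{\rm TV}\le\Big(\mathbb E\int_0^t|\theta_r|^2\,dr\Big)^{1/2}\le C\Big[\frac{|v|}{\sqrt t}+\sqrt t\,g(\varepsilon)(\varepsilon+|v|+|w|)\Big].$$
The quantity to be estimated is at most $\mathbb E|H(X_t)-H(\tilde X_t)|+C\|\mathbb P-\tilde{\mathbb P}\|_{\rm TV}$. Applying (5.2) to the first term completes the proof. ∎

Next we introduce a norm that tolerates larger displacements in the range of $\Sigma(x)$. For $0<\varepsilon\le1$, let
$$R_\varepsilon:=\frac{\varepsilon}{\sqrt{\tau(\varepsilon)}}=\varepsilon^{2/3}\omega(\varepsilon)^{1/3},\qquad \|\xi\|_{\varepsilon,x}:=\min\Big\{\frac{|v|}{R_\varepsilon}+\frac{|w|}\varepsilon:\ \xi=\Sigma(x)v+w\Big\}.$$
Let $\lambda\ge1$ be a Lipschitz constant of $\Sigma$. The definition gives
$$\frac{|\xi|}{CR_\varepsilon}\le\|\xi\|_{\varepsilon,x}\le\frac{|\xi|}\varepsilon,\qquad \|\xi\|_{\varepsilon,y}\le\Big(1+\frac{\lambda|x-y|}{\sqrt{\tau(\varepsilon)}}\Big)\|\xi\|_{\varepsilon,x}.\tag{5.3}$$
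In particular, the norm is jointly continuous in $(x,\xi)$. Since $R_{8\varepsilon}\ge4R_\varepsilon$, we also have
$$\|\xi\|_{8\varepsilon,x}\le\tfrac14\|\xi\|_{\varepsilon,x}\qquad(\varepsilon\le\tfrac18).\tag{5.4}$$

**Lemma 5.2.** *There is $c\in(0,1]$ with the following property. Let $X,X'$ solve (5.1) with the same $B$, put $D=X-X'$, and let $0<\varepsilon\le1$. On the event $\{\|D_0\|_{\varepsilon,X_0}\le1\}$,*
$$\mathbb P\Big(\sup_{t\le c\tau(\varepsilon)}\|D_t\|_{\varepsilon,X_t}\le3\ \Big|\ \mathcal F_0\Big)\ge\frac12.$$

*Proof.* By conditioning on events of $\mathcal F_0$, it suffices to prove the unconditional bound when the initial inequality holds almost surely. Write $g,\tau,R$ for the values at $\varepsilon$, and put $\|\cdot\|=\|\cdot\|_{\varepsilon,X_0}$. We repeatedly use
$$g\tau^{3/2}=1,\qquad \varepsilon=\sqrt\tau\,R.$$
The constants below do not depend on $c$ or $\varepsilon$.

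**Step 1.** (Stopping). Set $T=c\tau$ and $\delta=c\tau^2$. Let $S_0$ be the first time at which
$$\|D_t-D_0\|\ge1\quad\text{or}\quad|X_t-X_0|\ge\sqrt\tau/(2\lambda),$$
and let $S=S_0\wedge T$. By (5.3),
$$\|D_t\|_{\varepsilon,X_t}\le3,\qquad |D_t|\le CR\qquad(t\le S).\tag{5.5}$$
It therefore suffices to prove that $\mathbb P(S_0\le T)\le\frac12$.

With $K_t=H(X_t)-H(X_t')$, we have
$$dD=\big(b(X)-b(X')\big)\,dt+\big(\Sigma(X)-\Sigma(X')\big)\big(dB+H(X')\,dt\big)+\Sigma(X)K\,dt.\tag{5.6}$$
Since $g\delta\le1$, (5.2) and Gronwall's inequality on $[S,S+\delta]$ give $\mathbb E\sup_{t\le S+\delta}|D_t|^2\le CR^2$. Hence
$$\mathbb E\sup_{t\le S+\delta}|K_t|^2\le C(gR)^2.\tag{5.7}$$

**Step 2.** (Discretization). Let $n=\lceil1/\tau\rceil\le2/\tau$ and $t_k=k\delta$. Define
$$\xi_k=\mathbf 1_{\{t_k<S\}}\int_{t_k}^{t_{k+1}}K_t\,dt,\qquad0\le k<n.$$
Let $\bar S$ be the first grid point that is at least $S$. Then
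$$D_S-D_0=\sum_k\Sigma(X_{t_k})\xi_k+I^1+I^2+I^3.$$
Here $I^1$ is the integral over $[0,S]$ of the first two terms of (5.6), and
$$I^2=\sum_k\mathbf 1_{\{t_k<S\}}\int_{t_k}^{t_{k+1}}\big(\Sigma(X_t)-\Sigma(X_{t_k})\big)K_t\,dt,\qquad I^3=-\int_S^{\bar S}\Sigma(X_t)K_t\,dt.$$
From (5.5), (5.7) and the Cauchy–Schwarz inequality,
$$\mathbb E|I^1|\le C\sqrt T\,R,\qquad\mathbb E|I^2|\le Cn\delta^{3/2}gR,\qquad\mathbb E|I^3|\le C\delta gR.$$
Each bound is at most $C\sqrt c\,\varepsilon$. Thus $\mathbb E\|I^1+I^2+I^3\|\le C\sqrt c$.

**Step 3.** (Averaging). On $\{t_k<S\}$, (5.5) lets us write $D_{t_k}=\Sigma(X_{t_k})v+w$, with $|v|\le3R$ and $|w|\le3\varepsilon$. For $t\le\delta$, we then have $\sqrt t\,|v|\le3\varepsilon$. The Markov property of each solution and Lemma 5.1 yield
$$\big|\mathbb E[\xi_k\mid\mathcal F_{t_k}]\big|\le C(\sqrt\delta\,R+\delta g\varepsilon).$$
Moreover, $\mathbb E|\xi_k|^2\le C(\delta gR)^2$ by (5.7).

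Let $Q_k$ be $\mathcal F_{t_k}$-measurable matrices of operator norm at most one on $\{t_k<S\}$. Split each $\xi_k$ into its conditional mean and a martingale difference, as in stochastic sewing [15]. This gives
$$\mathbb E\Big|\sum_kQ_k\xi_k\Big|\le Cn(\sqrt\delta\,R+\delta g\varepsilon)+C\sqrt n\,\delta gR\le C\sqrt c\,R.\tag{5.8}$$

Write $\Sigma(X_{t_k})=\Sigma(X_0)+\sqrt\tau\,\Theta_k$. Then $|\Theta_k|\le\frac12$ on $\{t_k<S\}$. By the definition of the norm,
$$\Big\|\sum_k\Sigma(X_{t_k})\xi_k\Big\|\le\frac1R\Big|\sum_k\xi_k\Big|+\frac1R\Big|\sum_k\Theta_k\xi_k\Big|.$$
Two applications of (5.8), together with Step 2, give $\mathbb E\|D_S-D_0\|\le C\sqrt c$. Finally,
$$\mathbb P(S_0\le T)\le\mathbb E\|D_S-D_0\|+\frac{2\lambda}{\sqrt\tau}\,\mathbb E|X_S-X_0|\le C\sqrt c.$$
A sufficiently small $c$ proves the lemma. ∎

**Theorem 5.3 (Pathwise uniqueness).** *If $b,\Sigma$ are bounded and Lipschitz, $H\in C_b^\omega$, and $\mathcal J(\omega)=\infty$, then pathwise uniqueness holds for (5.1).*

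*Proof.* Let $X,X'$ be solutions with the same noise and the same initial value. Put $\varepsilon_k=8^{-k}$ and
$$T_k=\inf\{t:\|X_t-X_t'\|_{\varepsilon_k,X_t}\ge1\}.$$
By (5.4), $T_k\le T_{k-1}$. On $\{T_k<\infty\}$, apply Lemma 5.2 at time $T_k$. Together with (5.4), it shows that $T_{k-1}\ge T_k+c\tau(\varepsilon_k)$ with conditional probability at least $\frac12$. Hence
$$\mathbb Ee^{-T_{k-1}}\le\frac{1+e^{-c\tau(\varepsilon_k)}}2\;\mathbb Ee^{-T_k}.$$
Since $\sum_k\tau(\varepsilon_k)=\infty$, every tail product of these factors is zero. Thus all the $T_k$ are infinite almost surely. By (5.3), $|X_t-X_t'|\le CR_{\varepsilon_k}$ for all $t$ and $k$. Letting $k\to\infty$ gives $X=X'$. ∎

*Proof of Theorem 1.2.* Theorem 5.3 applies to (1.3). Proposition 3.3 then gives uniqueness in law and $u^+=u^-$. By Proposition 3.2, this common function is a continuous solution. Any subsolution $u^1$ and supersolution $u^2$ satisfy $u^1\le u^+=u^-\le u^2$. ∎

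**Remark 5.4.** Theorem 5.3 is sharp as well. When $\mathcal J(\omega)<\infty$, Theorem 1.1(iii) and Proposition 3.3 show that pathwise uniqueness fails for (4.1).

## 6. Nonexistence in the Lipschitz class

The idea is to put almost all the mass far from the origin. A cost of bounded Lipschitz norm can then detect the likelihood of the small mass left behind.

*Proof of Theorem 1.3.* Give the space of costs the norm $\|L\|_\infty+\operatorname{Lip}(L;\mathcal W_1)$. Let $u_L$ denote the solution (3.1).

**Step 1.** (Reduction). Choose $x_0,x_1$ with $h(x_0)\ne h(x_1)$, and points $x_R$ with $|x_R|=2R$ for $R\ge2$. For $\theta\in\{0,\frac12,1\}$, put
$$\nu_\theta=(1-\theta)\delta_{x_0}+\theta\delta_{x_1},\qquad \mu_{R,\theta}=(1-R^{-1})\delta_{x_R}+R^{-1}\nu_\theta.$$
The expression
$$\Delta_R(L):=2u_L(\mu_{R,1/2})-u_L(\mu_{R,0})-u_L(\mu_{R,1})$$
defines a bounded linear functional of $L$.

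The three measures are within $\mathcal W_1$-distance $|x_0-x_1|/R$ of one another. If $u_L$ is Hölder continuous of some order, it follows that $\sup_RR^{1/k}|\Delta_R(L)|<\infty$ for some positive integer $k$. By the Banach–Steinhaus theorem, applied for each $k$, it suffices to prove
$$\liminf_{R\to\infty}\|\Delta_R\|>0.\tag{6.1}$$

**Step 2.** (Test costs). Define
$$\phi_R(x)=(R-|x|)^+,\qquad L_R(\mu)=\frac{\mu(\phi_R)}{1+\mu(\phi_R)},\qquad \Psi(a,a')=\frac{aa'}{a+a'}.$$
Then $\|L_R\|\le2$. The function $\Psi$ is $1$-Lipschitz in each variable, and strictly concave in $a'\ge0$ when $a>0$. For the cost $L_R$, the random variable in (3.1) is $\Psi(\rho_t^\mu(1),\rho_t^\mu(\phi_R))$.

Set $U_t^R=\rho_t^{\delta_{x_R}}(1)$ and $V_t^\theta=\rho_t^{\nu_\theta}(1)$. For $\rho=\rho^{\mu_{R,\theta}}$, linearity in (3.2) gives
$$\rho_t(1)-U_t^R=\frac{V_t^\theta-U_t^R}R,$$
$$\rho_t(\phi_R)-V_t^\theta=(1-R^{-1})\,\rho_t^{\delta_{x_R}}(\phi_R)-\rho_t^{\nu_\theta}\big(\min(1,|x|/R)\big).$$
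The $\mathbb Q$-mean of an unnormalized filter is the law of the signal. Since $\mathbb E|X_t-X_0|^2\le C(t+t^2)$, both differences have $L^1(\mathbb Q)$-norm at most $C(1+t^2)/R$. Consequently,
$$\Delta_R(L_R)=\int_0^\infty e^{-t}\,\mathbb E^{\mathbb Q}\big[2\Psi(U_t^R,V_t^{1/2})-\Psi(U_t^R,V_t^0)-\Psi(U_t^R,V_t^1)\big]\,dt+O(R^{-1}).$$

**Step 3.** (Strict concavity). We have $V_t^{1/2}=\frac12(V_t^0+V_t^1)$. The expression in brackets is therefore nonnegative. As a function of $(U_t^R,V_t^0,V_t^1)\in(0,\infty)^3$, it is continuous, and it is positive when $V_t^0\ne V_t^1$.

The square-integrable martingale $V^0-V^1$ has a quadratic variation whose derivative at zero is $|h(x_0)-h(x_1)|^2>0$. Thus $\mathbb Q(V_t^0\ne V_t^1)>0$ for each $t>0$. Also, $U^R$ is a stochastic exponential with integrand bounded by $\|h\|_\infty$, so $\log U_t^R$ is bounded in $L^1$ uniformly in $R$.

For each $t>0$, the expectation above is therefore bounded below by a positive number independent of $R$. Fatou's lemma gives (6.1). ∎

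Theorem 1.3 holds however small the coefficients are. Rescaling time shows that a larger discount rate does not remove the obstruction.

## 7. Conclusion

With bounded Lipschitz signal coefficients and correlated noise, a general theory of continuous viscosity solutions of (1.1) cannot admit every $h\in C_b^\omega$ unless $\mathcal J(\omega)=\infty$. For control-free models this condition is also sufficient, and it includes the endpoint modulus $r\log^{3/2}(1/r)$. Even for Lipschitz $h$, an existence theory must allow solutions outside the globally $\mathcal W_1$-Lipschitz class.

We have not proved sufficiency for controlled dynamics. Lemma 5.1 uses the Markov semigroup of the particle equation, and Proposition 3.3 uses a closed equation for second moments. Both would need replacements in the presence of an adapted control.

## References

1. M. Arnaudon, A. Thalmaier and F.-Y. Wang, *Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below*, Bull. Sci. Math. 130 (2006).
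2. J.-P. Aubin and I. Ekeland, *Applied Nonlinear Analysis*, Wiley, 1984.
3. A. Bain and D. Crisan, *Fundamentals of Stochastic Filtering*, Springer, 2009.
4. E. Bandini, A. Cosso, M. Fuhrman and H. Pham, *Randomized filtering and Bellman equation in Wasserstein space for partial observation control problem*, Stochastic Process. Appl. 129 (2019).
5. P. Baxendale and D. Stroock, *Large deviations and stochastic flows of diffeomorphisms*, Probab. Theory Related Fields 80 (1988).
6. E. Bayraktar, I. Ekren, X. He and X. Zhang, *A comparison principle for Wasserstein PDEs with state- and law-dependent common noise*, arXiv:2606.04377.
7. A. G. Bhatt and V. S. Borkar, *Occupation measures for controlled Markov processes: characterization and optimality*, Ann. Probab. 24 (1996), 1531–1562.
8. P.-E. Chaudru de Raynal, *Strong existence and uniqueness for degenerate SDE with Hölder drift*, Ann. Inst. Henri Poincaré Probab. Stat. 53 (2017).
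9. C. Costantini and T. G. Kurtz, *Viscosity methods giving uniqueness for martingale problems*, Electron. J. Probab. 20 (2015).
10. G. Da Prato and J. Zabczyk, *Stochastic Equations in Infinite Dimensions*, Cambridge University Press, 1992.
11. A. Figalli, *Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients*, J. Funct. Anal. 254 (2008).
12. W. H. Fleming and D. Vermes, *Convex duality approach to the optimal control of diffusions*, SIAM J. Control Optim. 27 (1989).
13. E. Hess-Childs and K. Rowan, *Sharp pathwise nonuniqueness for additive SDEs*, arXiv:2604.23883.
14. T. G. Kurtz and D. L. Ocone, *Unique characterization of conditional distributions in nonlinear filtering*, Ann. Probab. 16 (1988).
15. K. Lê, *A stochastic sewing lemma and applications*, Electron. J. Probab. 25 (2020).
16. Y. Le Jan and O. Raimond, *Integration of Brownian vector fields*, Ann. Probab. 30 (2002).
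17. K. L. Liss, K. Luan and C. Tan, *Sharpness of the Osgood threshold for anomalous dissipation and non-uniqueness in passive scalar transport*, arXiv:2611.24784.
18. V. M. Lucic and A. J. Heunis, *On uniqueness of solutions for the stochastic differential equations of nonlinear filtering*, Ann. Appl. Probab. 11 (2001).
19. M. Martini, *Kolmogorov equations on the space of probability measures associated to the nonlinear filtering equation: the viscosity approach*, arXiv:2202.11072.
20. B. S. Tsirelson, *An example of a stochastic differential equation having no strong solution*, Theory Probab. Appl. 20 (1975).
21. H. Wan and J. Xiong, *Hamilton-Jacobi-Bellman equations in the Wasserstein space for the optimal control of the Kushner-Stratonovich equation*, arXiv:2503.02654.
22. F.-Y. Wang and X. Zhang, *Degenerate SDE with Hölder-Dini drift and non-Lipschitz noise coefficient*, SIAM J. Math. Anal. 48 (2016).
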